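# Load Balancing Makes the Crowd-MECS Equilibrium Unique on Every Network of Finite Independence Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced mobile edge caching and sharing (Crowd-MECS), a content provider (CP) pays edge devices (EDs) to cache a content and serve one another. Jiang *et al.* proved that the EDs' non-atomic game has a unique equilibrium when types are uniform, capacities are equal, and all EDs can reach each other. They left location-dependent sharing open. We treat that case for one content, with location-dependent continuous type distributions and unequal bounded capacities. Suppose that the CP sends each request to a least-utilized agent in range. We prove that the equilibrium exists and is unique whenever the network has finite independence number $\alpha$. This covers every finite directed network with self-links and every bounded region with a positive radio range. The equilibrium is obtained exactly from $2\alpha+1$ convex programs, and the CP has an optimal revenue sharing ratio. On finite networks with self-links and arbitrarily low-cost agents at each location, best response dynamics with unequal bounded speeds converge to the equilibrium from any profile with agents everywhere. Finally, $\alpha<\infty$ is necessary for uniqueness across all populations on connected, locally finite undirected graphs with at least two vertices. Uniqueness can also fail if requests go to random agents in range.

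## I. Introduction

### A. Background and Motivation

Crowd-MECS replaces part of a CP's delivery infrastructure with the storage and uplinks of its customers. Each ED may become an *agent* who caches and shares a content, a *requester* who only downloads it, or an *alien* who stays out. To choose an incentive, the CP must be able to predict these choices.

Jiang *et al.* [1, Theorem 1] showed that the prediction is unique when valuations and caching costs are independent and uniform, agents have a common capacity, and any agent can serve any requester. All agents then earn the same sharing benefit, which solves a scalar equation. The authors note that other distributions can be handled similarly. They list as future work the scheduling of location-dependent requesters, under which agents earn different benefits.

Locations create a new feedback. An ED who becomes an agent adds capacity at her own location and withdraws a request that may have been served elsewhere. Agents there earn less, so some become requesters, which can raise her own income. It is therefore unclear whether uniqueness survives.

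Three lines of work are closest to ours. The first studies role selection in large crowds. It includes the crowdsensing game of [2] and the later caching game of [3]. Li *et al.* [4] added mobility and several contents, with a common encounter probability for all pairs of devices.

The second studies sharing games on graphs. Salek *et al.* [5] split a fixed demand proportionally among sharing neighbors. In local public good games, equilibria exist but are often multiple [6], [7], and a standard uniqueness condition bounds the interaction strength through the lowest eigenvalue of the graph [8].

The third studies load balancing with *given* supply and demand. It covers finite networks [9], [10], infinite graphs [11], exchange networks [12] and measurable relations [13]. We take our scheduling rule and the use of cuts at load levels from this line. To our knowledge, none of these works proves uniqueness on general networks when the participants choose which side of the market to join.

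### B. Solution and Contribution

We keep the roles, payoffs and revenue sharing scheme of [1] and add an arbitrary reachability relation. The CP equalizes the agents' utilizations as far as the links allow. With one location and a common capacity, this is exactly the model of [1]. Our contributions, all for continuous type distributions, are as follows.

- *Existence and Uniqueness in Stage II:* If the independence number $\alpha$ is finite, there is exactly one equilibrium (Theorem 1). Links may be asymmetric and locations may form a continuum. No bound on densities or interaction strength is needed.
- *Exact Computation:* The equilibrium results from $2\alpha+1$ convex programs, whatever the number of locations (Theorem 1).
- *Global Convergence:* On finite networks with self-links and arbitrarily low-cost agents at each location, best response dynamics converge from any profile with agents everywhere. Revision rates may vary between fixed positive bounds (Theorem 2).
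- *Optimal Incentive in Stage I:* If $\alpha<\infty$, the CP's profit is continuous and a Stackelberg equilibrium exists (Proposition 5).
- *Limits of Uniqueness:* The condition $\alpha<\infty$ is exact on connected, locally finite undirected graphs with at least two vertices. Uniqueness can also fail under random scheduling, or when two contents compete for storage (Theorem 3).

Sections II and III give the model and the game. Sections IV and V analyze Stages II and I. Section VI gives the negative results, and Section VII concludes. Proofs are in the appendices.

## II. System Model

### A. Network Model

A unit mass of EDs is spread over a standard Borel probability space $(\Omega,\mu)$ of *locations*, such as a finite set or a region of the plane. A Borel set $E\subseteq\Omega^2$ lists the links. A requester at $x$ can be served by the agents in $N(x)=\{y:(x,y)\in E\}$.

All sets and functions are Borel, and functions equal almost everywhere (a.e.) are identified. We write $T\nrightarrow S$ if $(\mu\otimes\mu)(E\cap(T\times S))=0$.

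**Definition 1 (Independence Number).** Let $\alpha$ be the supremum of all $n$ for which there are sets $Z_1,\dots,Z_n$ of positive measure, not necessarily distinct, with $Z_j\nrightarrow Z_i$ whenever $i<j$.

For a finite undirected graph with all self-links and positive masses, this is the usual independence number.

If $\Omega$ splits into $k$ cells $C$ with $C\times C\subseteq E$, then $\alpha\le k$. Indeed, among $k+1$ sets of positive measure, two meet the same cell in positive measure. Hence $\alpha<\infty$ for every finite directed network with self-links. It is also finite for every bounded Euclidean region in which EDs within some fixed positive distance can serve each other, whatever other links exist.

### B. CP Model

As in [1], contents are operated independently, so we consider one. The CP charges a price $p>0$ and pays $s_{\mathrm{CD}}$ for each delivery from the cloud. An agent receives $\eta p$ for each request she serves, where $\eta\in[0,1]$ is the revenue sharing ratio.

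A *schedule* is a finite measure $\pi$ on $\Omega^2$, where $\pi(T\times S)$ is the mass of requests from $T$ served in $S$. We require $\pi(T\times S)=0$ whenever $T\nrightarrow S$. We also require its two marginals to have densities with respect to $\mu$, called the *served demand* $f$ and the *load* $\ell$. On a finite network, a schedule is simply a flow along the links.

### C. ED Model

An ED has a valuation $w$, a caching cost $c\ge0$ and a serving capacity $B\in[\underline B,\overline B]\subset(0,\infty)$. Each upload or download costs her $s\ge0$. At location $y$, the type $(w,c,B)$ has a law $G_y$ that depends measurably on $y$. Define
$$\kappa=\frac{c+(p+s-w)_+}{B}.$$

Throughout, types are *continuous*: under each $G_y$, the variable $\kappa$ has no atoms and $w\ne p+s$ almost surely. This holds whenever $(w,c)$ has a density given $B$. Any correlation is allowed. We call $(\mu,G)$ the *population*.

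## III. Two-Stage Stackelberg Game Formulation

### A. Strategy Profile of EDs

A profile $z$ gives, for each location and type, the fractions of EDs choosing AG (agent), RE (requester) and NA (alien). It determines the density $a(y)$ of the agents' total capacity and the density $d(x)\le1$ of requesters.

A *field* is a function $\rho:\Omega\to[0,1]$. We read it as utilization: an agent of capacity $B$ at $y$ serves $B\rho(y)$ requests. The lowest utilization within reach of $x$ is
$$\lambda_\rho(x)=\min\Big\{1,\ \operatorname*{ess\,inf}_{y\in N(x)}\rho(y)\Big\},$$
which equals $1$ if $N(x)$ is null. We write $\lambda,\lambda',\lambda^*$ for $\lambda_\rho,\lambda_{\rho'},\lambda_{\rho^*}$. A schedule $\pi$ *follows* $\rho$ if $\rho(y)=\lambda(x)$ for $\pi$-a.e. $(x,y)$.

**Definition 2 (Balanced Scheduling).** A pair $(\pi,\rho)$ is *balanced* for a profile if $\pi$ follows $\rho$, $\ell=\rho a$, and $f\le d$ with equality where $\lambda<1$.

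Thus each request goes to a least-utilized reachable agent. It goes to the cloud only if all reachable agents are saturated. This rule is well defined and minimizes the number of requesters left to the cloud.

**Proposition 1.** *Every profile has a balanced pair, and $\rho$ is unique on $\{a>0\}$. A balanced schedule has the largest total mass among all schedules with $f\le d$ and $\ell\le a$.*

The proof is in Appendix B. For finite networks this is classical [9], [10].

### B. Payoffs of EDs

Let $r=\eta p-s$ be the net reward per request. An ED at $y$ has the payoffs
$$\Pi(\mathrm{AG})=w-p-s-c+rB\rho(y),\qquad \Pi(\mathrm{RE})=w-p-s,\qquad \Pi(\mathrm{NA})=0.$$

With one self-linked location and $a>0$, balance gives $\rho=\min\{1,d/a\}$. For a common capacity, $rB\rho$ is then the sharing benefit $\Psi$ of [1, Eq. (8)].

### C. Stackelberg Equilibrium Definition

The CP chooses $\eta$ in Stage I, and the EDs choose roles in Stage II.

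**Definition 3 (EDs' Equilibrium).** A profile is an *equilibrium* if it has a balanced pair under which almost every ED chooses a payoff-maximizing role.

Where $a(y)=0$, the value $\rho(y)$ is the utilization offered to a first entrant, and balance may permit several values. We allow all of them, which only strengthens uniqueness. An equilibrium also survives any lower offer at such locations, since that makes an unused role less attractive.

Let $M$ be the total mass of agents and requesters at equilibrium. The CP maximizes
$$\mathcal V(\eta)=(p-s_{\mathrm{CD}})M+(s_{\mathrm{CD}}-\eta p)\int\ell\,d\mu. \tag{1}$$
A maximizer and the corresponding EDs' equilibrium form a *Stackelberg equilibrium*.

## IV. EDs' Equilibrium Analysis in Stage II

### A. Best Response Analysis

The gain of AG over the better of RE and NA is $B(r\rho(y)-\kappa)$. If $r\le0$, it is almost surely negative, so the unique equilibrium has no agents. From now on let $r>0$, and call $\tau=\kappa/r$ the ED's *threshold*.

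The best response to $\rho$ is a.e. unique. An ED at $y$ becomes an agent if $\tau<\rho(y)$. Otherwise she is a requester if $w>p+s$ and an alien if $w<p+s$. We call this the *threshold profile* of $\rho$. It has $a=A(\cdot,\rho)$ and $d=R(\cdot,\rho)$, where
$$A(y,\theta)=\int B\,\mathbf 1\{\tau<\theta\}\,dG_y,\qquad R(y,\theta)=G_y(\tau>\theta,\ w>p+s).$$
Both functions are continuous in $\theta$. The first is nondecreasing and the second is nonincreasing.

### B. EDs' Equilibrium Analysis

Demand at $x$ responds to $\rho(x)$, but it is served at the level $\lambda(x)$. We first solve an easier market in which demand responds to $\lambda(x)$.

Let $K(y,\theta)\ge0$ be bounded, and continuous and nondecreasing in $\theta\in[0,1]$. Let $D(x,\theta)\in[0,1]$ be continuous and nonincreasing in $\theta$. Put $L(y,\theta)=\theta K(y,\theta)$, and let $\theta_0(y)$ be the largest zero of $L(y,\cdot)$ in $[0,1]$. Then $L(y,\cdot)$ is strictly increasing on $[\theta_0(y),1]$.

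A field $\rho\ge\theta_0$ *clears* $(K,D)$ if some schedule follows $\rho$ and satisfies
$$\ell=L(\cdot,\rho),\qquad f\le D(\cdot,\lambda)\ \text{ with equality where }\lambda<1. \tag{2}$$

**Proposition 2.** *Exactly one field clears $(K,D)$. It is determined by any solution of the convex program (5).*

The proof is in Appendix B. The program is a version of the elastic-demand traffic program of Beckmann *et al.* [14].

For a field $\sigma$, let $\Phi(\sigma)$ be the field that clears $(A,D_\sigma)$, where
$$D_\sigma(x,\theta)=R\big(x,\max\{\theta,\sigma(x)\}\big). \tag{3}$$
Outside Appendix B, $L$ and $\theta_0$ refer to $K=A$.

**Proposition 3.** *If $\alpha<\infty$, the equilibria are exactly the threshold profiles of the fixed points of $\Phi$.*

The proof is in Appendix C.

To compare two fields $\rho$ and $\rho'$, we call each of the following pairs $(S,T)$ a *cut*:
$$\begin{aligned}
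&S=\{\rho<\rho'\}, &&T=\{\lambda<\lambda'\};\\
&S=\{\rho\le\theta<\rho'\}, &&T=\{\lambda\le\theta<\lambda'\};\\
&S=\{\rho<\theta\le\rho'\}, &&T=\{\lambda<\theta\le\lambda'\}.
\end{aligned}$$

**Proposition 4.** *Let $\rho=\Phi(\sigma)$ and $\rho'=\Phi(\sigma')$, and let $(S,T)$ be a cut with $\mu(S)>0$. Then $\max\{\lambda',\sigma'\}<\sigma$ on a subset of $T$ of positive measure. In particular, $\sigma\le\sigma'$ implies $\Phi(\sigma)\ge\Phi(\sigma')$.*

The proof is in Appendix C. In words, a disagreement between two outputs at one level can only come from a disagreement between the inputs at a higher level. This is the purpose of the maximum in (3).

### C. General Existence and Uniqueness of EDs' Equilibrium

Tracing a disagreement upward yields groups of locations, none of which can reach an earlier one. There can be at most $\alpha$ such groups. This gives our main result.

**Theorem 1 (General Existence and Uniqueness).** *Suppose that $\alpha<\infty$, types are continuous and scheduling is balanced. For every $\eta\in[0,1]$, Stage II has exactly one equilibrium, up to a null set of EDs. If $\eta>s/p$, it is the threshold profile of the unique fixed point $\rho^*$ of $\Phi$, and*
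$$\Phi^{2\alpha+1}(\sigma)=\rho^*\qquad\text{for every field }\sigma .$$

The proof is in Appendix D. The existence and uniqueness statement of [1, Theorem 1] is the case of one location, a constant $B$ and uniform $(w,c)$.

The EDs can also reach the equilibrium by themselves. Let $\mathrm{BR}_t$ be the threshold profile of the field $\rho_t$ that balances $z_t$. A *best response trajectory* is a jointly measurable family of profiles, absolutely continuous in $t$, with
$$\dot z_t=\gamma_t\,(\mathrm{BR}_t-z_t). \tag{4}$$
The revision rate $\gamma_t$ may depend on time, location and type, within fixed bounds $0<\gamma_-\le\gamma_t\le\gamma_+$.

**Theorem 2 (Global Convergence).** *In the setting of Theorem 1, let $\eta>s/p$ and let $\Omega$ be finite, with positive masses and all self-links. Suppose that $A(y,\theta)>0$ for all $y$ and all $\theta>0$. Every best response trajectory that starts with agents at each location satisfies $\rho_t\to\rho^*$, and $z_t$ converges a.e. to the equilibrium.*

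The proof is in Appendix E. The condition on $A$ holds for the uniform types of [1] when $p+s<1$.

## V. CP's Profit Maximization in Stage I

By Theorem 1, the profit (1) is a well-defined function of $\eta$. Moreover, the number of iterations needed to reach $\rho^*$ does not depend on $\eta$. Continuity of a single iteration therefore carries over to the equilibrium.

**Proposition 5.** *Under the assumptions of Theorem 1, $\mathcal V$ is continuous on $[0,1]$. Hence a Stackelberg equilibrium exists.*

The proof is in Appendix F. We do not claim that the optimal ratio is unique.

## VI. Limits of Uniqueness

We now test the assumptions with exact examples. One natural alternative to balancing is *random pushing*, in which each request goes to a uniformly random reachable agent and any overflow goes to the cloud. On a complete network with a common capacity, both rules give the model of [1].

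**Theorem 3.** *Fix $\eta>s/p$. Consider populations with continuous types and positive mass at each vertex.*

*(a) Let the network be a connected, locally finite undirected graph with at least two vertices. Under balanced scheduling, the equilibrium is unique for every population if and only if $\alpha<\infty$. Equivalently, the graph is finite and has all self-links.*

*(b) On every finite, connected, non-complete undirected graph with all self-links, some population has two equilibria under random pushing.*

*(c) Suppose that there are two contents with additive payoffs, each balanced separately, and that an ED can cache only one. Then some population has two equilibria on the three-vertex path with self-links.*

The proof is in Appendix G. Part (b) shows that the choice of scheduler matters as soon as a single link is missing from a connected network.

## VII. Conclusion

Under balanced scheduling and continuous types, the single-content Crowd-MECS game has a unique equilibrium on every network of finite independence number. This answers the Stage II existence and uniqueness question for the location-dependent extension proposed in [1].

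Several questions remain: (i) whether the dynamics converge on a continuum of locations, (ii) which storage constraints preserve uniqueness, given Theorem 3(c), and (iii) what happens when several CPs compete.

## Appendix A: A Lemma on Schedules

**Lemma 1.**

*(a) For any $\rho:\Omega\to[0,\infty)$ and any $\theta$, we have $\{\lambda>\theta\}\nrightarrow\{\rho\le\theta\}$. Every schedule $\pi$ satisfies $\rho(y)\ge\lambda(x)$ for $\pi$-a.e. $(x,y)$.*

*(b) If $\alpha<\infty$, then $\lambda\le\rho$ a.e.*

*(c) If $\pi$ follows $\rho$ and $\pi'$ follows $\rho'$, then every cut satisfies*
$$\int_S\ell'\le\int_Tf',\qquad \int_Tf\le\int_S\ell .$$

Here and below, unmarked integrals are with respect to $\mu$.

*Proof.* (a) If $\lambda(x)>\theta$, then $N(x)\cap\{\rho\le\theta\}$ is null, so Fubini's theorem gives the first claim. The set $\{(x,y):\rho(y)<\lambda(x)\}$ is the union over rational $\theta$ of the $\pi$-null rectangles $\{\lambda>\theta\}\times\{\rho\le\theta\}$.

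(b) Otherwise some $Z=\{\rho\le\theta<\lambda\}$ has positive measure. By (a), $Z\nrightarrow Z$, and the sequence $Z,Z,\dots$ gives $\alpha=\infty$.

(c) For $\pi'$-a.e. $(x,y)$ we have $\lambda'(x)=\rho'(y)$ and, by (a), $\lambda(x)\le\rho(y)$. Thus $y\in S$ implies $x\in T$. For $\pi$-a.e. $(x,y)$ we have $\rho(y)=\lambda(x)$ and $\rho'(y)\ge\lambda'(x)$. Thus $x\in T$ implies $y\in S$. ∎

## Appendix B: Proof of Propositions 1 and 2

We prove Proposition 2 first.

**Uniqueness.** Let $\rho$ and $\rho'$ both clear $(K,D)$, and take the cut with $S=\{\rho<\rho'\}$. On $T$ we have $\lambda<1$, so $f=D(\cdot,\lambda)\ge D(\cdot,\lambda')\ge f'$. Lemma 1(c) gives $\int_S(\ell'-\ell)\le0$. But $\ell'>\ell$ on $S$, because $\theta_0\le\rho<\rho'$ there. So $S$ is null, and by symmetry $\rho=\rho'$.

**The convex program.** Extend $L$ by $L(y,\theta)=L(y,1)+\theta-1$ for $\theta>1$. Let $h(y,\cdot)$ be the continuous increasing inverse of $L(y,\cdot):[\theta_0(y),\infty)\to[0,\infty)$. It satisfies $q-\sup K\le h(y,q)\le1+q$. Put
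$$g(x,q)=\int_0^1(D(x,\theta)-q)_+\,d\theta ,$$
which is convex and 1-Lipschitz in $q$. Over schedules with $f\le1$ and $\ell\in L^2(\mu)$, consider
$$\text{minimize}\quad\int\!\!\int_0^{\ell(y)}h(y,q)\,dq\,d\mu(y)+\int g(x,f(x))\,d\mu(x). \tag{5}$$
The objective is convex and norm-continuous in $(f,\ell)\in L^2\times L^2$, hence weakly lower semicontinuous.

**A minimizer exists.** Since $\Omega$ is standard Borel, we may give it a compact metric topology with the same Borel sets. Along a minimizing sequence, $\ell_n$ is bounded in $L^2$ by the lower bound on $h$. Pass to a subsequence along which $\pi_n\to\pi$ weakly as measures and $(f_n,\ell_n)\to(f,\ell)$ weakly in $L^2$. Then $f$ and $\ell$ are the marginal densities of $\pi$.

For continuous $\varphi,\psi:\Omega\to[0,1]$,
$$\Big|\int\varphi(x)\psi(y)\,d\pi_n-\pi_n(T\times S)\Big|\le\|\varphi-\mathbf 1_T\|_2+\|\psi-\mathbf 1_S\|_2\,\|\ell_n\|_2 ,$$
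and likewise for $\pi$. Approximating the indicators gives $\pi_n(T\times S)\to\pi(T\times S)$ for all $T,S$. So $\pi$ is a schedule, and it solves (5).

**Every minimizer gives a clearing field.** Put $\rho=h(\cdot,\ell)\ge\theta_0$. For a feasible $\tilde\pi$, compare $\pi$ with $(1-\epsilon)\pi+\epsilon\tilde\pi$ and let $\epsilon\downarrow0$. Dominated convergence and the convexity of $g$ give
$$\int\big[\rho\ell+g(\cdot,f)\big]\le\int\big[\rho\tilde\ell+g(\cdot,\tilde f)\big]. \tag{6}$$

Let $\hat f=D(\cdot,\lambda)\mathbf 1\{\lambda<1\}$. For $\delta>0$, the set $N_\delta(x)=N(x)\cap\{\rho<\lambda(x)+\delta\}$ has positive measure whenever $\lambda(x)<1$. Let $\tilde\pi$ spread $\hat f(x)$ uniformly over $N_\delta(x)$ if $\mu(N_\delta(x))\ge1/n$, and send nothing from $x$ otherwise. This measure has a density with respect to $\mu\otimes\mu$ that vanishes off $E$, and $\tilde\ell\le n$. So it is feasible.

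Letting $n\to\infty$ and then $\delta\downarrow0$ in (6), we get
$$\int\big[\rho\ell+g(\cdot,f)\big]\le\int\big[\lambda\hat f+g(\cdot,\hat f)\big].$$
For $q\ge0$ we have the pointwise identity
$$\lambda q+g(\cdot,q)=\int_0^\lambda D\,d\theta+\int_0^\lambda(q-D)_+\,d\theta+\int_\lambda^1(D-q)_+\,d\theta ,$$
whose last two terms vanish at $q=\hat f$. Therefore
$$\int\big(\rho(y)-\lambda(x)\big)\,d\pi+\int\!\!\int_0^\lambda(f-D)_+\,d\theta\,d\mu+\int\!\!\int_\lambda^1(D-f)_+\,d\theta\,d\mu\le0 .$$
By Lemma 1(a) all three terms are nonnegative, so all vanish.

The first term shows that $\rho(y)=\lambda(x)$ for $\pi$-a.e. $(x,y)$. Hence $0<\rho\le1$ where $\ell>0$, while $\rho=\theta_0\le1$ where $\ell=0$. Thus $\rho$ is a field, $\pi$ follows it, and $f=0$ where $\lambda=0$. By continuity of $D$, the second term gives $f\le D(\cdot,\lambda)$ where $\lambda>0$. The third gives $f\ge D(\cdot,\lambda)$ where $\lambda<1$. This proves (2) and Proposition 2.

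**Proposition 1.** Existence is the case $K(y,\theta)=a(y)$, $D(x,\theta)=d(x)$. For two balanced pairs, the uniqueness argument above gives $\int(\rho'-\rho)_+\,a\le0$. By symmetry, $\rho=\rho'$ on $\{a>0\}$.

By Lemma 1(a), every schedule serves requests from $\{\lambda=1\}$ only in $\{\rho=1\}$. A schedule that respects demand and capacity therefore has mass at most
$$\int_{\{\lambda<1\}}d+\int_{\{\rho=1\}}a .$$
The balanced schedule attains this bound, because under it $\lambda(x)=1$ exactly when $\rho(y)=1$. ∎

## Appendix C: Proof of Propositions 3 and 4

**Proposition 3.** By Lemma 1(b), every field satisfies
$$D_\rho(\cdot,\lambda_\rho)=R(\cdot,\rho). \tag{7}$$
If $\rho=\Phi(\rho)$, then (2) and (7) say that $\rho$ and its clearing schedule are balanced for the threshold profile of $\rho$. That profile is thus an equilibrium.

Conversely, take an equilibrium with balanced pair $(\pi,\rho)$. It is the threshold profile of $\rho$. Put $\rho'=\max\{\rho,\theta_0\}$. Almost no ED at $y$ has $\tau<\theta_0(y)$, so $\rho'$ has the same threshold profile, and $\ell=L(\cdot,\rho')$.

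Also $\rho'=\rho$ where $\ell>0$. Hence, for $\pi$-a.e. $(x,y)$,
$$\lambda'(x)\le\rho'(y)=\rho(y)=\lambda(x)\le\lambda'(x),$$
so $\pi$ follows $\rho'$. Since $\lambda'<1$ implies $\lambda<1$, the pair $(\pi,\rho')$ is balanced. By (7), $\rho'=\Phi(\rho')$. ∎

**Proposition 4.** On $S$ we have $\theta_0\le\rho<\rho'$, so $\ell<\ell'$. By Lemma 1(c), $f<f'$ on a subset of $T$ of positive measure. On that subset $\lambda<\lambda'\le1$, so
$$R\big(\cdot,\max\{\lambda,\sigma\}\big)=f<f'\le R\big(\cdot,\max\{\lambda',\sigma'\}\big).$$
Since $R$ is nonincreasing, $\max\{\lambda',\sigma'\}<\max\{\lambda,\sigma\}$. As $\lambda<\lambda'$, the right side equals $\sigma$.

If $\sigma\le\sigma'$, no such subset exists, so $\{\rho<\rho'\}$ is null. ∎

## Appendix D: Proof of Theorem 1

The case $r\le0$ was settled in Section IV-A. Let $r>0$.

**Step 1: A fixed point exists.** Fields form a complete lattice under the a.e. order, since essential suprema exist. Tarski's theorem [15] states that an order-preserving self-map of a complete lattice has a least fixed point. By Proposition 4 it applies to $\Phi^2$.

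Let $u$ be the least fixed point of $\Phi^2$, and put $v=\Phi(u)$. Then $\Phi(v)=u$. Also $v$ is fixed by $\Phi^2$, so $u\le v$.

Suppose that $Y=\{u<v\}$ has positive measure, and let $\bar\theta$ be the essential supremum of $v$ on $Y$. We apply Proposition 4 with $\rho=\sigma'=u$ and $\rho'=\sigma=v$.

If $\{u<\bar\theta\le v\}$ had positive measure, we would obtain a set of positive measure on which $u<v$ and $\bar\theta\le\lambda_v<v$. This contradicts the choice of $\bar\theta$. Hence $v<\bar\theta$ a.e. on $Y$.

Call $\theta$ *active* if $\{u\le\theta<v\}$ has positive measure. Active levels lie below $\bar\theta$ and come arbitrarily close to it. Indeed, $Y\cap\{v>\bar\theta-\epsilon\}$ is covered by the sets $\{u\le\theta<v\}$ with rational $\theta>\bar\theta-\epsilon$.

Given an active level $\theta_i$, Proposition 4 gives a subset of $Y$ of positive measure on which $\lambda_v>\theta_i$. Since $v<\bar\theta$ there, we can choose an active $\theta_{i+1}>\theta_i$ such that
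$$Z_i=\{\lambda_v>\theta_i,\ v\le\theta_{i+1}\}$$
has positive measure. Continue indefinitely from any active $\theta_1$.

For $i<j$ we have $Z_j\subseteq\{\lambda_v>\theta_j\}$ and $Z_i\subseteq\{v\le\theta_j\}$. So $Z_j\nrightarrow Z_i$ by Lemma 1(a), contradicting $\alpha<\infty$. Thus $u=v$ is a fixed point of $\Phi$, which we call $\rho^*$.

**Step 2: Every orbit reaches $\rho^*$.** Let $\rho_k=\Phi^k(\sigma)$. Call $(k,\theta)$

- an *overshoot* if $\{\rho^*\le\theta<\rho_k\}$ has positive measure;
- an *undershoot* if $\{\rho_k\le\theta<\rho^*\}$ has positive measure.

For $k\ge1$ we have two implications.

(i) Let $(k,\theta)$ be an overshoot. Apply Proposition 4 to the inputs $\rho^*$ and $\rho_{k-1}$, in this order. It gives a set of positive measure on which $\max\{\theta,\rho_{k-1}\}<\rho^*$. So $(k-1,\theta')$ is an undershoot for some rational $\theta'>\theta$.

(ii) Let $(k,\theta)$ be an undershoot. Apply Proposition 4 to the inputs $\rho_{k-1}$ and $\rho^*$. It gives a set of positive measure on which $\theta<\lambda^*$ and $\max\{\lambda^*,\rho^*\}<\rho_{k-1}$. So for some rational $\theta'>\theta$, the set
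$$Z=\{\lambda^*>\theta,\ \rho^*\le\theta'<\rho_{k-1}\}$$
has positive measure. In particular, $(k-1,\theta')$ is an overshoot.

Suppose that $\rho_{2\alpha+1}\ne\rho^*$. Then some $(2\alpha+1,\theta)$ is an overshoot or an undershoot. Apply (i) and (ii) alternately until $k=0$. The levels increase along the way. Hence, by Lemma 1(a) for $\rho^*$, any set $Z'$ produced by (ii) and any earlier such set $Z$ satisfy $Z'\nrightarrow Z$.

If we start from an undershoot, (ii) produces $\alpha+1$ sets. If we start from an overshoot at level $\theta$, it produces $\alpha$ sets, and we put $\{\rho^*\le\theta\}$ in front of them. Both cases contradict Definition 1.

**Conclusion.** We have $\Phi^{2\alpha+1}(\sigma)=\rho^*$ for every $\sigma$. So $\rho^*$ is the only fixed point, and Proposition 3 completes the proof. ∎

## Appendix E: Proof of Theorem 2

Write $a_t(U)=\int_Ua_t$, and similarly for other densities. Stars denote equilibrium values. By (4), $a_t\ge e^{-\gamma_+t}a_0>0$, so $\rho_t$ is uniquely defined.

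If a type's best response is eventually constant, then (4) makes $z_t$ converge to it, with $\dot z_t\to0$. It therefore suffices to prove $\rho_t\to\rho^*$. Applying the same observation to types with $\tau>\rho^*(y)$ gives
$$\limsup_t\rho_t(y)\le\rho^*(y)\ \Longrightarrow\ a_t(y)\le a^*(y)+o(1),\quad d_t(y)\ge d^*(y)-o(1). \tag{8}$$

Suppose that $Y=\{y:\rho_t(y)\not\to\rho^*(y)\}$ is nonempty. Put
$$\bar\theta=\max_{y\in Y}\max\{\rho^*(y),\limsup_t\rho_t(y)\}>0,\qquad W=\{\rho^*\ge\bar\theta\},\qquad V=\Omega\setminus W .$$
Then (8) applies on $W$, and $\limsup_t\rho_t\le\bar\theta$ on $V$.

**Step 1: Convergence holds on $W$.** A point $y\in W\cap Y$ would satisfy $\liminf_t\rho_t(y)<\rho^*(y)=\bar\theta$. Choose $\theta<\bar\theta$ above this lower limit and above all values of $\rho^*$ on $V$.

The cut $S=\{\rho_t\le\theta<\rho^*\}$, $T=\{\lambda_t\le\theta<\lambda^*\}$ has $S,T\subseteq W$. Moreover, $S\neq\emptyset$ for arbitrarily large $t$. Lemma 1(c) and (8) give
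$$\bar\theta a^*(S)\le d^*(T)\le d_t(T)+o(1)\le\theta a_t(S)+o(1)\le\theta a^*(S)+o(1).$$
This is impossible, since $a^*>0$ on $W$. Hence $Y\subseteq V$, and $\limsup_t\max_V\rho_t=\bar\theta$.

**Step 2: An excess demand function.** Let $\theta_1=\max_V\rho^*<\bar\theta$ and $\theta_2=(\theta_1+\bar\theta)/2$. Put
$$m_0=\frac{(\theta_2-\theta_1)\min_y\mu(\{y\})A(y,\theta_2)}{2(1+\overline B)}>0 .$$
Thresholds have no atoms. So we can fix $\theta\in(\theta_2,\bar\theta)$ such that the mass $\epsilon$ of EDs with $\tau\in[\theta,\bar\theta]$ satisfies
$$\gamma_+(1+\overline B)\epsilon<\theta_2\gamma_-\underline B\,m_0. \tag{9}$$
Take $t$ large enough that $\rho_t>\theta$ on $W$. For $U\subseteq V$ define
$$I(U)=\{x:\emptyset\ne N(x)\cap V\subseteq U\},\qquad e_t(U)=d_t(I(U))-\theta a_t(U),$$
and let $H_t=\max_{U\subseteq V}e_t(U)\ge e_t(\emptyset)=0$.

The self-links give $I(U)\subseteq U\cup W$. At equilibrium, all requests from $I(U)$ are served in $U$. Therefore
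$$d^*(I(U))\le\theta_1a^*(U)\le\theta_1A(U,\theta). \tag{10}$$

We need two properties of $H_t$. First, *$H_t=0$ implies $\rho_t\le\theta$ on $V$.* All traffic into $U=\{y\in V:\rho_t(y)>\theta\}$ comes from $I(U)$. So $e_t(U)>0$ if this set is nonempty.

Second, *some maximizer $U$ has $\rho_t>\theta$ throughout.* Given any maximizer $U$, let $S=U\cap\{\rho_t\le\theta\}$. Each $x\in I(U)\setminus I(U\setminus S)$ has a neighbor in $S$ and has all its neighbors in $U\cup W$. Its requests are therefore all served in $S$. These requests total at most $\theta a_t(S)$, so $e_t(U\setminus S)\ge e_t(U)$.

**Step 3: $H_t$ reaches zero.** The finitely many functions $e_t(U)$ are Lipschitz in $t$. So for a.e. $t$, we have $\dot H_t=\dot e_t(U)$ for every maximizer $U$.

Let $H_t>0$, and take a maximizer $U\ne\emptyset$ on which $\rho_t>\theta$. Let $m$ be the mass of non-agents in $U$ with $\tau<\theta$. Then $a_t(U)\ge A(U,\theta)-\overline Bm$.

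Next, $d_t\to d^*$ on $W$, $R(\cdot,\theta)\le d^*$ on $U$, and the mass of requesters with $w<p+s$ tends to zero. Hence $d_t(I(U))\le d^*(I(U))+m+o(1)$. With (10), this gives
$$0<e_t(U)\le-(\theta-\theta_1)A(U,\theta)+(1+\overline B)m+o(1).$$
So $m\ge m_0$ for large $t$. The contributions to $\dot e_t(U)$ are as follows.

- EDs in $U$ with $\tau<\theta$ move toward AG. They contribute at most $-\theta_2\gamma_-\underline B\,m_0$.
- EDs in $U$ with $\tau\in[\theta,\bar\theta]$ contribute at most $\gamma_+(1+\overline B)\epsilon$.
- EDs in $V$ with $\tau>\bar\theta$, and almost all EDs in $W$, have eventually constant best responses. They contribute $o(1)$ by bounded convergence.

By (9), $\dot H_t$ is below a fixed negative constant for a.e. large $t$ with $H_t>0$. Thus $H_t=0$ for all large $t$. Then $\limsup_t\max_V\rho_t\le\theta<\bar\theta$, contradicting Step 1. ∎

## Appendix F: Proof of Proposition 5

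Let $\eta_n\to\eta>s/p$, and let $\sigma_n\to\sigma$ in measure. We show that $\rho_n=\Phi_{\eta_n}(\sigma_n)$ converges in measure to $\rho=\Phi_\eta(\sigma)$.

Denote the corresponding load and demand curves by $(L_n,D_n)$ and $(L,D)$. At each location, $A$ and $R$ depend on $(\eta,\theta)$ continuously through $r\theta$. Bounded convergence gives
$$\epsilon_n=\int\Big(\sup_\theta|L_n-L|+\sup_\theta|D_n-D|\Big)\to0 .$$

On $\{\lambda<\lambda_n\}$, condition (2) gives $f_n-f\le\sup_\theta|D_n-D|$. On $\{\lambda_n<\lambda\}$, the same bound holds for $f-f_n$. Applying Lemma 1(c) in both directions yields
$$\int|L(\cdot,\rho_n)-L(\cdot,\rho)|\le2\epsilon_n .$$
Since $L(y,\cdot)$ has a continuous inverse on $[\theta_0(y),1]$, we get $\max\{\rho_n,\theta_0\}\to\rho$ in measure.

Now $\theta_0(y)=\min\{1,\kappa_0(y)/r\}$, where $\kappa_0(y)$ is the essential infimum of $\kappa$ under $G_y$. This is continuous in $\eta$, so $\rho_n\ge\theta_{0,n}\to\theta_0$. Hence $\rho_n\to\rho$ in measure.

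By Theorem 1, $\rho^*=\Phi_\eta^{2\alpha+1}(0)$ is therefore continuous in measure for $\eta>s/p$. So both terms of (1) are continuous there.

As $r\downarrow0$, the mass of agents is at most $\int G_y(\kappa<r)\,d\mu(y)$, which tends to zero. Thus $\mathcal V$ tends to the profit without agents, which is its value for all $\eta\le s/p$. ∎

## Appendix G: Proof of Theorem 3

**A common construction.** Take $B=1$, and let $a$ and $d$ now denote masses. For parts (a) and (b) we list two states $(a,d,\rho)$ and $(a',d',\rho')$ on a set of *active* locations. All their utilizations lie in $(0,1)$. At each active location $a+d=a'+d'$, and if $a\ne a'$, then $\rho'-\rho$ has the sign of $a'-a$.

Give these EDs valuations $w>p+s$. Choose their costs $c=r\tau$ so that

- a mass $\min\{a,a'\}$ has thresholds uniform below both utilizations;
- a mass $|a-a'|$ has thresholds uniform between them;
- the rest have thresholds uniform on $(1,2)$.

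All other EDs have $w<p+s$ and continuously distributed $\tau>1$, so they are always aliens. Under balancing, put $\rho=1$ at inactive locations. Rescale the total mass to one. Both states are then equilibria.

**Part (a).** A finite graph with all self-links has $\alpha<\infty$, so Theorem 1 applies. Otherwise one of the following cases holds.

*Case 1: Some vertex has no self-link.* Repeating that vertex in Definition 1 gives $\alpha=\infty$. Call it 1, and let 2 be a neighbor. Send the requests of each of these vertices to the other, with the following masses.

| State | $(a_1,d_1)$ | $(a_2,d_2)$ | $\rho_1=d_2/a_1$ | $\rho_2=d_1/a_2$ |
|---|---|---|---|---|
| I | $(10,3)$ | $(4,1)$ | $1/10$ | $3/4$ |
| II | $(11,2)$ | $(3,2)$ | $2/11$ | $2/3$ |

Since $\rho_1<\rho_2$, both schedules are balanced whether or not vertex 2 has a self-link. The construction applies.

*Case 2: The graph is infinite and has all self-links.* König's lemma, applied to a breadth-first tree, gives an induced infinite path $0,1,2,\dots$. So $\alpha=\infty$.

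Put $b_n=(1-2^{-n})/4$, $\epsilon_0=0$, and $\epsilon_n=\delta(-1/2)^n$ for $n\ge1$. The two states are given by $\delta=0$ and $\delta=1/32$ in
$$a_n=2^{-n}(1+\epsilon_n),\qquad d_n=2^{-n}(b_n-\epsilon_n).$$
Here $d_0=0$. Send the requests of $n+1$ to $n$, so that $\rho_n=d_{n+1}/a_n$. Then
$$2\rho_0-b_1=\frac\delta2,\qquad 2\rho_n-b_{n+1}=\frac{\epsilon_n(\frac12-b_{n+1})}{1+\epsilon_n}\quad(n\ge1).$$
For $n\ge1$, the change in $\rho_n$ between the states therefore has the sign of the change in $a_n$.

Moreover, $|2\rho_n-b_{n+1}|\le2^{-n}/32$ and $b_{n+2}-b_{n+1}=2^{-n}/16$. So $\rho_n$ is strictly increasing in both states, and both schedules are balanced. The construction applies.

**Part (b).** A connected non-complete graph contains an induced path on three vertices. Give each end the masses $(a_e,d_e)$ and the middle $(a_m,d_m)$. Random pushing gives
$$\rho_e=\frac{d_e}{a_e+a_m}+\frac{d_m}{2a_e+a_m},\qquad \rho_m=\frac{2d_e}{a_e+a_m}+\frac{d_m}{2a_e+a_m}.$$
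The construction applies to the following states.

| State | $(a_e,d_e)$ | $(a_m,d_m)$ | $\rho_e$ | $\rho_m$ |
|---|---|---|---|---|
| I | $(1,1)$ | $(3,0)$ | $1/4$ | $1/2$ |
| II | $(2,0)$ | $(1,2)$ | $2/5$ | $2/5$ |

**Part (c).** Take the path 1–2–3, contents X and Y with the same reward $r$, and $B=1$. Caching content $j$ gains $r(\rho_j-\tau_j)$ over caching nothing.

The following EDs keep their roles in both states, because each of their thresholds is near $0$ or above $1$.

- For X: requesters of mass 2 at vertex 1, and agents of mass 4 at vertex 2.
- For Y: requesters of mass 1 and agents of mass 1, both at vertex 3.

Add a group P of mass 1 at vertex 2, which values only X above $p+s$. Add a group Q of mass 2 at vertex 3, which values neither content above $p+s$. Their thresholds $(\tau_X,\tau_Y)$ are uniform within $0.001$ of $(0.13,0.10)$ and $(0.10,0.13)$, respectively.

In the first state, P caches Y and requests X, while Q caches X. For X, vertex 1 is served at 2 and vertex 2 is served at 3. The requests for Y are split between 2 and 3. All utilizations at 2 and 3 equal $1/2$, so each group prefers its lower-threshold content, which is the one it caches.

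In the second state, P caches X and Q caches Y. Then $\rho_X(2)=2/5$, $\rho_X(3)=0$ and $\rho_Y(2)=\rho_Y(3)=1/3$. Group P prefers X because $\tau_X-\tau_Y<1/15$, and Q prefers Y.

In both states the schedules are balanced and each chosen content yields a positive gain. So both are equilibria. ∎
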